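\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cR}{\mathcal R}
\newcommand{\cO}{\mathcal O}
\newcommand{\sG}{\mathscr G}
\newcommand{\sL}{\mathscr L}
\newcommand{\wbar}{\overline w}

\begin{document}

\title{The Lyapunov exponent of products of random $2\times2$ matrices,\\ up to a universal factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a universal factor, the Lyapunov exponent of every product of independent, identically distributed matrices in $\SL(2,\R)$ or $\SL(2,\mathbb C)$ with a finite logarithmic moment. The exponent is comparable to the infimum, over pairs of points of hyperbolic space, of an elementary expression in the displacement of the pair by a single matrix. No invariant measure enters, and no irreducibility, smoothness or smallness is assumed. We also prove that the exactly solvable continuum model of Comtet, Luck, Texier and Tourigny gives the exponent with a uniformly small \emph{relative} error. This second result concerns bounded real matrices close to the identity, or close to the diagonal subgroup, under a condition that excludes rare large fluctuations.

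\medskip\noindent\textbf{Keywords} Random matrices $\cdot$ Lyapunov exponent $\cdot$ Furstenberg's theorem $\cdot$ Hyperbolic geometry $\cdot$ Disordered one-dimensional systems
\end{abstract}

\section{Introduction}

The localisation length of a disordered wire and the free energy of a random-field Ising chain are both given by the Lyapunov exponent
\begin{equation}
\gamma:=\lim_{n\to\infty}\frac1n\,\E\ln\|M_n\cdots M_1\|
\end{equation}
of a product of independent copies of a random $2\times2$ matrix $M$. Furstenberg's theorem \cite{Fu,BL} tells us when $\gamma$ is positive, but not how large it is. His formula for $\gamma$ requires a stationary measure that is seldom known. The size of $\gamma$ has therefore been studied one model at a time.

An unusually wide class of models was solved by Comtet, Luck, Texier and Tourigny \cite{CLTT}, who treated all real matrices near the identity in a continuum approximation. Their solution is governed by a quartic polynomial which generically has two zeros in the upper half-plane. In one limiting case \cite[Sec.~6.2]{CLTT} it reduces to
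\begin{equation}\label{clue}
\gamma\approx\frac{2D_{ww}}{\ln(16D_{ww}/D_{\alpha\alpha})},
\end{equation}
where $D_{ww}\gg D_{\alpha\alpha}$ are the variances of a random dilation and of a random rotation. Up to an additive constant, the denominator is the hyperbolic distance between the two zeros. The exponent is thus a variance divided by the distance between two points.

We show here that this description, completed by a term for the mean, gives the order of magnitude of $\gamma$ for \emph{every} law with a logarithmic moment. We then return to the continuum approximation and prove that it remains accurate when $\gamma$ is arbitrarily small compared with the strength of the disorder.

\subsection{Contents of the paper}

The rest of this introduction states the results, illustrates them and compares them with earlier work. Sec.~\ref{s:tools} collects some hyperbolic geometry. Theorem~\ref{main} is proved in Secs.~\ref{s:upper} and~\ref{s:lower}, and applied to an example in Sec.~\ref{s:example}. Sec.~\ref{s:cont}, which can be read on its own, contains the proof of Theorem~\ref{cont}. Sec.~\ref{s:sum} is a summary.

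\subsection{Pairs of points and the main estimate}

Let $\HH$ be a real hyperbolic space of finite dimension at least two, with curvature $-1$, distance $d$ and base point $o$. Let $g$ be a random isometry with $\E\,d(o,go)<\infty$. Its \emph{drift} is
\[
\lambda:=\lim_{n\to\infty}\frac1n\,\E\,d(o,g_1\cdots g_no),
\]
where the $g_i$ are independent copies of $g$. The groups $\SL(2,\R)$ and $\SL(2,\mathbb C)$ act on the upper half-plane and half-space, with $d(o,Mo)=2\ln\|M\|$ for the usual base point. For matrices, therefore, $\lambda=2\gamma$.

A \emph{pair} is a point $p=(x,y)$ of the Riemannian product $\HH\times\HH$. Its \emph{length} is $\ell=d(x,y)$, and may be zero. We regard the image of a pair as unordered. Let $p'$ be whichever of $(gx,gy)$ and $(gy,gx)$ is closer to $p$, the first in case of a tie. The \emph{displacement} of $p$ is the random vector
\[
\zeta:=\log_pp'\in T_x\HH\oplus T_y\HH ,
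\]
that is, the initial velocity of the geodesic which runs from $p$ to $p'$ in unit time. Set
\begin{equation}\label{Phi}
\boxed{\ \Phi(p):=\bigl|\E\,\zeta\bigr|+\E\,\frac{|\zeta|^2}{1+\ell+|\zeta|}\ }
\end{equation}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every random matrix $M$ in $\SL(2,\R)$ or $\SL(2,\mathbb C)$ with $\E\ln\|M\|<\infty$,
\begin{equation}
\boxed{\ C^{-1}\inf_p\Phi(p)\le\gamma\le C\inf_p\Phi(p)\ }
\end{equation}
The same bounds hold for the drift of every random isometry of $\HH$ with $\E\,d(o,go)<\infty$, and $C$ does not depend on the dimension of $\HH$.
\end{theorem}

For real matrices the infimum runs over four real variables, and $\Phi$ involves one factor of the product only. Pairs of length zero describe matrices that almost fix a point, such as weakly perturbed rotations. Long pairs describe matrices that almost preserve a geodesic, and produce denominators like that of (\ref{clue}).

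\subsection{A concrete example}

Consider a random rotation composed with a random dilation,
\begin{equation}\label{model}
M=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}
\begin{pmatrix}e^{w}&0\\0&e^{-w}\end{pmatrix}.
\end{equation}
In the terminology of \cite{CLTT}, this combines distance and supersymmetric disorder. We write $A\asymp B$ when $A/B$ lies between two positive constants.

\begin{corollary}\label{ex}
Let $\alpha$ and $w$ be independent, with $|\alpha|\le\pi/4$, $0<\E|w|<\infty$ and $\E w=0$. Then
\begin{equation}\label{exf}
\gamma\asymp\inf_{\ell\ge1}\Bigl[\E\frac{w^2}{\ell+|w|}+\ell\,\P\bigl(|\alpha|>e^{-\ell}\bigr)\Bigr],
\end{equation}
with constants that depend on the law of $w$ but not on that of $\alpha$.
\end{corollary}

Table~\ref{tab} lists three different singularities contained in this formula.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
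\hline
Rotation $\alpha$&Dilation $w$&Optimal $\ell$&Order of $\gamma$\\ \hline\hline
$\varepsilon$&finite variance&$\ln(1/\varepsilon)$&$1/\ln(1/\varepsilon)$\\ \hline
$\varepsilon$&$\P(|w|>t)\asymp t^{-a}$, $1<a<2$&$\ln(1/\varepsilon)$&$(\ln(1/\varepsilon))^{1-a}$\\ \hline
$\pi/4$ with probability $\varepsilon$, else $0$&finite variance&$\varepsilon^{-1/2}$&$\varepsilon^{1/2}$\\ \hline
\end{tabular}
\caption{Three cases of Corollary~\ref{ex} as $\varepsilon\to0$.}\label{tab}
\end{table}

\subsection{The continuum approximation}

Let $M=e^X$, where
\[
X=\begin{pmatrix}w&b\\ \tilde b&-w\end{pmatrix}
\]
is real and random. Put $Y=\E X$, and choose traceless matrices $X_1,X_2,X_3$ such that the covariance of $X$ is $\sum_aX_a\otimes X_a$. Let $\gamma_c$ be the Lyapunov exponent of the Stratonovich equation
\begin{equation}\label{sde}
\dd\Pi=\Bigl(Y\,\dd t+\sum_aX_a\circ\dd B_a\Bigr)\Pi ,
\end{equation}
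driven by independent Brownian motions. This is the quantity that is evaluated in \cite{CLTT} through Gauss's hypergeometric function and its limiting forms. The means $\overline{t_i}$ and covariances $D_{ij}$ used there are obtained as follows. If $T_1,T_2,T_3$ generate the three Iwasawa subgroups, then $(D_{ij})$ is the covariance of $X$ in this basis, and $Y=\sum_i\overline{t_i}\,T_i+\frac12\sum_{i<j}D_{ij}[T_i,T_j]$.

Call $X$ \emph{$K$-regular} if, almost surely, $|X|\le K$ and
\begin{equation}\label{reg}
|\varphi(X-Y)|\le K\sqrt{\operatorname{Var}\varphi(X)}\qquad\text{for every linear form }\varphi .
\end{equation}
Here $|\cdot|$ is the Hilbert--Schmidt norm. Condition (\ref{reg}) holds, for instance, if $X$ takes finitely many values, each with probability at least $K^{-2}$.

\begin{theorem}\label{cont}
For all $K,\delta>0$ there is $\varepsilon>0$ such that every $K$-regular $X$ with $|b|,|\tilde b|\le\varepsilon$ almost surely satisfies
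\[
|\gamma-\gamma_c|\le\delta\,\gamma_c .
\]
\end{theorem}

The theorem covers all $K$-regular laws near the identity, however degenerate. Since $w$ need not be small, it also confirms, near the diagonal subgroup, the suggestion made at the end of \cite{CLTT} that the scaling forms extend to weakly non-commuting matrices. Condition (\ref{reg}) cannot be dropped (see the end of Sec.~\ref{s:cont}).

\subsection{Relationship to earlier work. Outline of the method}

Quantitative lower bounds on Lyapunov exponents have been obtained by harmonic analysis \cite{SVW}, by matrix inequalities \cite{LS}, from smoothness of the noise \cite{BBP,Dr}, and from Furstenberg-type formulae involving Busemann functions \cite{CLP}. We know of no earlier one-step bound that is sharp, up to a constant, for all laws. Asymptotic formulae are known for particular families: perturbations of rotations and of the identity \cite{PF,SB,SSB}, and the balanced hyperbolic critical points, where $\gamma$ is of order $1/\ln(1/\varepsilon)$ \cite{GG,DSS}. The first line of Table~\ref{tab} is this known phenomenon. Convergence to the continuum exponent was proved in \cite{SSB,CGG} when the limiting diffusion is held fixed. What Theorem~\ref{cont} adds is uniformity as the diffusion degenerates. The last part of its proof uses the picture of a walk between two distant walls, which we take from \cite{DH,GG}.

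For Theorem~\ref{main}, we average Busemann functions against a stationary measure. The result is a convex function $U$ that increases on average by at most $\lambda$ at each step. Its minimum is the conformal barycentre of \cite{DE,BCG}. If $U$ is strongly convex near the minimum, a degree argument yields a point that barely moves. If not, $U$ is nearly flat along a long segment. We then build from $U$ a function of the two \emph{ends} of the segment whose curvature is at least of order $1/\ell$, and apply the degree argument to that function.

\section{Basic tools}\label{s:tools}

In Secs.~\ref{s:tools}--\ref{s:lower}, $C$ and $c$ denote positive absolute constants. We put
\[
\rho_L(s):=\frac{s^2}{L+s}.
\]
This function of $s\ge0$ is increasing and convex, and is comparable to $\min(s^2/L,s)$.

\subsection{Taylor remainders}

For a function $f$ on $\HH$ or $\HH\times\HH$, write $\Delta f=f(p')-f(p)$ and
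\[
R_f(p,p'):=\Delta f-\langle\nabla f(p),\log_pp'\rangle .
\]
The remainder $R_f$ is non-negative if $f$ is convex. This applies to the distance $d$ on $\HH\times\HH$. If $f=P(f_1,\dots,f_k)$ for a quadratic polynomial $P$, then
\begin{equation}\label{chain}
R_f=\sum_i\partial_iP\;R_{f_i}+\frac12\sum_{i,j}\partial_i\partial_jP\;\Delta f_i\,\Delta f_j ,
\end{equation}
with the derivatives taken at $(f_1(p),\dots,f_k(p))$.

\subsection{Busemann functions}

For $\xi\in\partial\HH$, let $B_\xi$ be the Busemann function that vanishes at $o$ and tends to $-\infty$ along geodesics towards $\xi$. It has unit gradient and Hessian $I-\nabla B_\xi\otimes\nabla B_\xi$, and
\begin{equation}\label{cocycle}
B_\xi(gx)=B_{g^{-1}\xi}(x)+B_\xi(go).
\end{equation}
If $d(x,x')=s$ and $\phi$ is the angle at $x$ between $x'$ and $\xi$, then
\begin{equation}\label{bus}
e^{B_\xi(x')-B_\xi(x)}=\cosh s-\cos\phi\,\sinh s .
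\end{equation}
Along this geodesic, the second derivative of $B_\xi$ at time $r\in\R$ is $\sin^2\phi/(\cosh r-\cos\phi\sinh r)^2$. Hence
\begin{equation}\label{second}
e^{-2|r|}\sin^2\phi\le B_\xi''(r)\le e^{2|r|}\sin^2\phi .
\end{equation}
Write $R_\xi$ for $R_{B_\xi}$. Integrating the lower bound, and using the bounds on the gradient and the Hessian, we get
\begin{equation}\label{Rxi}
c\,\sin^2\phi\;\rho_1(s)\le R_\xi(x,x')\le\min(s^2/2,\,2s).
\end{equation}

For a pair $(x,y)$ of length $\ell>0$, write $\nabla d=(e_x,e_y)$. These two unit vectors point away from the segment $[x,y]$. Define
\[
t_\xi(x,y):=\tfrac12\bigl(\ell+B_\xi(x)-B_\xi(y)\bigr)\in[0,\ell],\qquad\text{so that}\quad t_\xi(x,y)+t_\xi(y,x)=\ell .
\]
Taking $x'=y$ in (\ref{bus}), we find
\begin{equation}\label{angle}
e^{-2t_\xi(x,y)}=\sin^2\frac\phi2+e^{-2\ell}\cos^2\frac\phi2,\qquad
|\nabla B_\xi(x)-e_x|=2\sin\frac\phi2\le2e^{-t_\xi(x,y)} .
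\end{equation}

\begin{lemma}\label{geo}
Let $p=(x,y)$ have length $\ell$, and let $p'=(x',y')$ be at distance $s$ from $p$.

(a) If $t=t_\xi(x,y)\ge s+1$, then $|R_\xi(x,x')-R_{d(\cdot,y)}(x,x')|\le Cs^2e^{s-t}$.

(b) If $\ell\ge8$ and $s\le\ell/8$, then $|R_d(p,p')-R_{d(\cdot,y)}(x,x')-R_{d(x,\cdot)}(y,y')|\le Cs^2e^{-\ell/2}$.
\end{lemma}

\begin{proof}
(a) On $[x,x']$ we have $d(\cdot,y)\ge t_\xi(\cdot,y)\ge t-s\ge1$. The Hessian of $d(\cdot,y)$ is $\coth d\,(I-e\otimes e)$, where $e$ is its gradient. By (\ref{angle}), it differs from the Hessian of $B_\xi$ by at most $Ce^{s-t}$.

(b) The expression to be bounded equals $d(x',y')-d(x',y)-d(x,y')+d(x,y)$. The mixed second derivative of $d$ has norm $1/\sinh d$, and $d\ge3\ell/4$ on $[x,x']\times[y,y']$.
\end{proof}

\section{The upper bound}\label{s:upper}

Fix a pair $p=(x,y)$ of length $\ell$. For $\xi\in\partial\HH$, let $a$ and $b$ denote the values of $B_\xi$ at the first and second point of a variable pair. Define the symmetric function
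\[
F_\xi:=\frac{a+b}2\quad\text{if }\ell<8,\qquad F_\xi:=\frac{a+b}2+\frac{(a-b)^2}{4\ell}\quad\text{if }\ell\ge8 .
\]
We claim that there is a vector $Z_\xi$ with $|Z_\xi|\le C$ such that
\begin{equation}\label{up}
F_\xi(p')-F_\xi(p)\le\langle Z_\xi,\log_pp'\rangle+C\rho_{1+\ell}(s)
\end{equation}
for every pair $p'$ \emph{of the same length} $\ell$, where $s$ is the distance from $p$ to $p'$.

If $\ell<8$, this follows from (\ref{Rxi}) with $Z_\xi=\nabla F_\xi$. If $\ell\ge8$, take $Z_\xi=\nabla F_\xi-\nabla d$. Since $|a-b|\le\ell$ at both $p$ and $p'$, we have $|Z_\xi|\le C$ and $|\Delta F_\xi|\le Cs$. This settles the case $s>\ell/8$.

Suppose $s\le\ell/8$, and let $t=t_\xi(x,y)$. By (\ref{chain}),
\[
R_{F_\xi}=\frac t\ell\,R_\xi(x,x')+\frac{\ell-t}\ell\,R_\xi(y,y')+\frac{(\Delta a-\Delta b)^2}{4\ell}.
\]
We have $tR_\xi(x,x')\le\ell R_{d(\cdot,y)}(x,x')+Cs^2$. This follows from (\ref{Rxi}) if $t\le2s+2$, and otherwise from Lemma~\ref{geo}(a), since $te^{-t/2}$ is bounded. The same holds at $y$. Lemma~\ref{geo}(b) then gives
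\[
R_{F_\xi}\le R_d+Cs^2/\ell .
\]
Since $p$ and $p'$ have the same length, $R_d=-\langle\nabla d,\log_pp'\rangle$. This proves (\ref{up}).

Because $F_\xi$ is symmetric, (\ref{up}) yields $\E F_\xi(gp)-F_\xi(p)\le C\Phi(p)$ for every $\xi$. By (\ref{cocycle}), for any isometry $k$,
\[
F_\xi(kgp)-F_\xi(kp)=F_{k^{-1}\xi}(gp)-F_{k^{-1}\xi}(p).
\]
Therefore $\E F_\xi(g_1\cdots g_np)\le F_\xi(p)+Cn\Phi(p)$. Now $F_\xi(kp)\ge B_\xi(kx)-\ell/2$. By (\ref{bus}), the average of $B_\xi(z)$ over the directions $\xi$ seen from $o$ is at least $d(o,z)$ minus a constant. Averaging over $\xi$, dividing by $n$ and letting $n\to\infty$, we obtain $\lambda\le C\Phi(p)$.

\section{The lower bound}\label{s:lower}

By compactness, there is a probability measure $\nu$ on $\partial\HH$ that is stationary for $g^{-1}$. Set
\[
U(x):=\int B_\xi(x)\,\nu(\dd\xi).
\]
This function is smooth, convex and $1$-Lipschitz. By (\ref{cocycle}),
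\begin{equation}\label{harm}
\E\,U(gx)=U(x)+\lambda'\quad\text{for all }x,\qquad\text{where }\lambda'=\E\,U(go).
\end{equation}
Iterating gives $n\lambda'=\E\,U(g_1\cdots g_no)$, so $\lambda'\le\lambda$. Fix any $\Lambda>\lambda$. We shall show that $\inf\Phi\le C\Lambda$.

\subsection{The case where $\nu$ has atoms}

The atoms of maximal mass form a finite set $A$. By stationarity, $g$ preserves $A$ almost surely.

If $|A|\ge3$, the function $\sum_{\xi\in A}B_\xi$ is strictly convex and tends to infinity, and $g$ changes it only by a constant. Its minimum $x$ is therefore fixed, and $\Phi(x,x)=0$.

If $|A|=2$, then $g$ preserves a geodesic, on which it acts by $r\mapsto\pm r+\tau$. If the sign is almost surely $+$, then $|\E\tau|\le\lambda$. Otherwise the origin can be chosen so that $\E\tau=0$. The pair with coordinates $(-T,T)$ has displacement $(\tau,\tau)$. By dominated convergence, $\Phi\to\sqrt2\,|\E\tau|$ as $T\to\infty$.

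If $A=\{\xi\}$, then $B_\xi(gx)=B_\xi(x)-\tau$, where $\tau$ is additive in $g$. Hence $|\E\tau|\le\lambda$. Let $\sigma(r)$ be the ray from $o$ to $\xi$. We have $d(g\sigma(r),\sigma(r))\le d(go,o)$, and $d(g\sigma(r),\sigma(r+\tau))\to0$ as $r\to\infty$. Take the pair $(\sigma(r),\sigma(r+T))$, and let first $r$ and then $T$ tend to infinity. Again $\Phi\to\sqrt2\,|\E\tau|$.

\subsection{The length scale, and a topological lemma}

From now on $\nu$ has no atom. If $x\to\xi_0\in\partial\HH$, then $t_\xi(x,o)\to\infty$ for all $\xi\ne\xi_0$. By (\ref{angle}) and the compactness of $\partial\HH$, it follows that $\nabla U-\nabla d(\cdot,o)\to0$ at infinity. In particular,
\begin{equation}\label{proper}
|\nabla U(x)|\to1\quad\text{and}\quad U(x)/d(o,x)\to1\qquad\text{as }x\to\infty .
\end{equation}
Put $\kappa=10^{-2}$. By (\ref{proper}), the function
\begin{equation}\label{W0}
W_0(x,y):=U(x)+U(y)-\kappa\,d(x,y)
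\end{equation}
attains its minimum at some pair $p_0$. Let $L$ be the length of $p_0$. We treat separately the cases $L\le L_0$ and $L>L_0$, where $L_0$ is the absolute constant of Lemma~\ref{key} below. In both cases, the mean displacement is controlled by the following lemma.

\begin{lemma}\label{degree}
Let $\cO$ be a bounded open subset of $\HH$ or $\HH\times\HH$. Let $W$ be smooth near $\overline\cO$, with $|\nabla W|<\eta$ in $\cO$ and $|\nabla W|=\eta$ on $\partial\cO$. Suppose that $W$ has a critical point in $\cO$, and that all such points are non-degenerate local minima. Let $V$ be a continuous vector field and $Q$ a non-negative function such that
\[
\langle V,\nabla W\rangle+Q\le\Lambda\quad\text{on }\overline\cO .
\]
Then $|V(p)|\le2\Lambda/\eta$ and $Q(p)\le\Lambda$ at some point $p\in\cO$.
\end{lemma}

\begin{proof}
Let $\sigma=2\Lambda/\eta^2$. For $0\le\tau\le1$, the field $\sigma\nabla W-\tau V$ has positive scalar product with $\nabla W$ on $\partial\cO$. So $\sigma\nabla W-V$ has the same Brouwer degree on $\cO$ as $\nabla W$. That degree is the number of critical points, which is not zero. Hence $V(p)=\sigma\nabla W(p)$ for some $p\in\cO$, and both conclusions follow.
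\end{proof}

\subsection{Short pairs ($L\le L_0$)}

Let $x$ satisfy $U(x)\le\min U+1$, and let $H$ be the Hessian of $U$ at $x$ evaluated on a unit vector. Take the two points at distance $T$ from $x$ on the geodesic in that direction. By (\ref{second}), the value of $W_0$ at this pair is at most $2U(x)+He^{2T}-2\kappa T$. On the other hand, $\min W_0\ge2\min U-\kappa L_0$. Choosing $2\kappa T=\kappa L_0+3$, we obtain $H\ge e^{-2T}$. Integrating (\ref{Rxi}) against $\nu$ now gives
\begin{equation}\label{strong}
R_U(x,x')\ge c\,\rho_1\bigl(d(x,x')\bigr)\qquad\text{for all }x'.
\end{equation}

Applied at the minimum of $U$, this shows that $\{U\le\min U+1\}$ has diameter at most $C$. By convexity, $|\nabla U|>\eta$ on its boundary, for an absolute $\eta>0$. Let
\[
\cO=\{U<\min U+1,\ |\nabla U|<\eta\},\qquad V(x)=\E\log_x(gx).
\]
By (\ref{harm}) and (\ref{strong}), $\langle V,\nabla U\rangle+c\,\E\rho_1(d(x,gx))\le\Lambda$ on $\overline\cO$. Lemma~\ref{degree} provides a point $x$ with $\Phi(x,x)\le C\Lambda$.

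\subsection{Long pairs ($L>L_0$)}

The term $-\kappa d$ in (\ref{W0}) is concave. We first show that the convexity of $U$ compensates for it. Given pairs $p=(x,y)$ and $p'=(x',y')$ at distance $s$, write
\[
\log_xx'=r_xe_x+n_x,\qquad\log_yy'=r_ye_y+n_y,\qquad\cR:=R_U(x,x')+R_U(y,y'),
\]
with $n_x\perp e_x$ and $n_y\perp e_y$.

\begin{lemma}\label{compare}
Let $p=(x,y)$ have length $\ell\ge8$, and suppose that $|\nabla U|\le1/10$ at $x$ and at $y$. Then any two points of $\HH$ can be ordered as a pair $p'$ such that
\begin{align}
R_d(p,p')&\le18\,\cR+\frac C\ell\,\rho_\ell(s),\label{c1}\\
|n_x|+|n_y|&\le C\sqrt{(1+s)\cR}+\frac C\ell\,s.\label{c2}
\end{align}
If one of the two orderings is within distance $\ell/8$ of $p$, that ordering may be taken.
\end{lemma}

We call the resulting ordering \emph{admissible}. Note that at most one ordering is within $\ell/8$ of $p$.

\begin{proof}
Let $S_x=\{\xi:t_\xi(x,y)\le1\}$ and $S_y=\{\xi:t_\xi(y,x)\le1\}$. These sets lie behind $x$ and behind $y$ respectively. Outside $S_x$, (\ref{angle}) gives $\langle\nabla B_\xi(x),e_x\rangle\ge1-2e^{-2}>0.7$. Since $|\nabla U(x)|\le0.1$, we deduce $\nu(S_x)\ge1/3$. Likewise $\nu(S_y)\ge1/3$. For $\xi\in S_y$ and $\xi'\in S_x$,
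\begin{equation}\label{align}
|\nabla B_\xi(x)-e_x|\le2e^{1-\ell},\qquad|\nabla B_{\xi'}(y)-e_y|\le2e^{1-\ell}.
\end{equation}
Some $\xi\in S_y$ has $R_\xi(x,x')\le3\cR$. For this $\xi$, (\ref{align}) and the lower bound in (\ref{Rxi}) give the required bound on $|n_x|$. The same argument applies to $n_y$. So (\ref{c2}) holds for either ordering.

If $s\le\ell/8$, Lemma~\ref{geo} gives $R_d\le R_\xi(x,x')+R_{\xi'}(y,y')+Cs^2e^{-\ell/2}$ for all $(\xi,\xi')\in S_y\times S_x$. Averaging yields (\ref{c1}).

Suppose now that both orderings are farther than $\ell/8$ from $p$. Fix $(\xi,\xi')\in S_y\times S_x$. Describe a point by the position $r$ of its projection on the geodesic from $\xi'$ to $\xi$, and by its distance $h$ from that geodesic. Up to additive constants, which cancel below,
\[
B_\xi=-r+\ln\cosh h,\qquad B_{\xi'}=r+\ln\cosh h .
\]
By (\ref{angle}) and (\ref{align}), $|\nabla B_\xi(x)-\nabla B_{\xi'}(x)|\ge0.7$. This norm equals $2/\cosh h(x)$, so $\cosh h(x)\le3$. Hence
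\[
B_\xi(x)+B_{\xi'}(y)\le B_\xi(x)+B_{\xi'}(x)+\ell\le\ell+2\ln3 .
\]
Order the two given points so that $r(x')\le r(y')$. Then
\[
d(x',y')\le r(y')-r(x')+h(x')+h(y')\le B_\xi(x')+B_{\xi'}(y')+2\ln2 .
\]
These two inequalities and (\ref{align}) imply
\[
R_d\le R_\xi(x,x')+R_{\xi'}(y,y')+C+Ce^{-\ell}s .
\]
One of the two orderings arises for a set of $(\xi,\xi')$ of $\nu\otimes\nu$-measure at least $1/18$. Average over that set. Since $R_\xi\ge0$ and $\rho_\ell(s)\ge s/9\ge\ell/72$, we obtain (\ref{c1}).
\end{proof}

The function $W_0$ may still be flat under translations and dilations of the segment. We remove both degeneracies without spoiling (\ref{harm}). Put $\theta=10^{-6}$ and
\begin{equation}\label{W}
\boxed{\ W(x,y):=W_0(x,y)+\frac\theta L\int\bigl(B_\xi(x)-B_\xi(y)\bigr)^2\nu(\dd\xi)+\frac{(d(x,y)-L)^2}L\ }
\end{equation}
This function is symmetric. By (\ref{cocycle}), (\ref{harm}) and the stationarity of $\nu$,
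\begin{equation}\label{harmW}
\E\,W(gx,gy)=W(x,y)+2\lambda' .
\end{equation}

\begin{lemma}\label{key}
There are absolute constants $L_0\ge9$ and $c_1>0$ with the following property. Let $L>L_0$, and let $p$ be a pair of length $\ell$ with $|\ell-L|\le\kappa L/4$ and $|\nabla W(p)|\le\theta$. Then Lemma~\ref{compare} applies to $p$, and for every admissibly ordered pair $p'$,
\[
R_W(p,p')\ge c_1\rho_L(s).
\]
\end{lemma}

\begin{proof}
Let $\kappa'=\kappa-2(\ell-L)/L\in[\kappa/2,3\kappa/2]$. We have $|B_\xi(x)-B_\xi(y)|\le\ell\le2L$. The bound on $\nabla W$ therefore gives
\begin{equation}\label{grad}
|\nabla U(x)-\kappa'e_x|\le5\theta,\qquad|\nabla U(y)-\kappa'e_y|\le5\theta .
\end{equation}
So Lemma~\ref{compare} applies. Let $J(x,y)=U(x)-U(y)$. By (\ref{chain}) and Jensen's inequality,
\[
R_W\ge(1-4\theta)\cR-\kappa'R_d+\frac{\theta(\Delta J)^2+(\Delta d)^2}L .
\]
Since $18\kappa'\le0.27$, (\ref{c1}) turns this into
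\begin{equation}\label{RW}
R_W\ge\frac\cR2+\theta\,\frac{(\Delta J)^2+(\Delta d)^2}L-\frac CL\,\rho_L(s).
\end{equation}

We now bound $s$ by the positive terms in (\ref{RW}). First, $r_x+r_y=\Delta d-R_d$ and $R_d\ge0$, so
\[
|r_x+r_y|\le|\Delta d|+18\cR+Cs/L .
\]
Next, expanding $\Delta J$ to first order and using (\ref{grad}),
\[
\kappa'|r_x-r_y|\le|\Delta J|+\cR+10\theta s .
\]
Finally, $s\le|r_x+r_y|+|r_x-r_y|+|n_x|+|n_y|$, and the last two terms are bounded in (\ref{c2}). Since $10\theta/\kappa'\le1/500$, the multiples of $s$ on the right can be absorbed when $L_0$ is large. We square the result and use $\cR\le4s$:
\[
s^2\le C\bigl[(\Delta d)^2+(\Delta J)^2+(1+s)\cR\bigr].
\]
Dividing by $L+s$, we see that the first two terms of (\ref{RW}) add up to at least $c\rho_L(s)$. The third is at most half as large if $L_0$ is large enough.
\end{proof}

We can now finish the proof of Theorem~\ref{main}. Choose an absolute $\eta\in(0,\theta]$ such that
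\begin{equation}\label{eta}
\eta s\le\tfrac12c_1\rho_L(s)\qquad\text{whenever }s\ge\kappa L/100,
\end{equation}
and let
\[
\cO=\bigl\{p:\ |\ell-L|<\kappa L/4,\ |\nabla W(p)|<\eta\bigr\}.
\]
This set is bounded, by (\ref{grad}) and (\ref{proper}). For $p\in\overline\cO$ and admissible $p'$, Lemma~\ref{key} and (\ref{eta}) give
\begin{equation}\label{far}
W(p')-W(p)\ge\tfrac12c_1\rho_L(s)\qquad\text{if }s\ge\kappa L/100 .
\end{equation}

Let $p_1$ be a global minimum of $W$. We have $W\ge\min W_0+(d-L)^2/L$ and $W(p_0)\le\min W_0+\theta L$. So the length of $p_1$ is within $\sqrt\theta\,L=\kappa L/10$ of $L$, and $p_1\in\cO$. By (\ref{far}), every $p\in\overline\cO$ lies within $\kappa L/100$ of one of the orderings of $p_1$. Its length therefore satisfies $|\ell-L|<\kappa L/4$ strictly, and so $|\nabla W|=\eta$ on $\partial\cO$. By Lemma~\ref{key}, all critical points in $\cO$ are non-degenerate minima.

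Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1/16]$ and to $0$ on $[1/8,\infty)$. Let $\zeta$ be the displacement of $p\in\overline\cO$, and set
\[
V(p)=\E\bigl[\chi(|\zeta|/\ell)\,\zeta\bigr].
\]
This field is continuous, because the closer ordering is unique when $|\zeta|\le\ell/8$. For every $g$,
\[
W(gp)-W(p)\ge\chi(|\zeta|/\ell)\,\langle\nabla W,\zeta\rangle+\tfrac12c_1\rho_L(|\zeta|).
\]
If $|\zeta|\le\ell/8$, this follows from Lemma~\ref{key} and (\ref{eta}). Otherwise it follows from (\ref{far}), since the admissible ordering has $s\ge|\zeta|$. Taking expectations and using (\ref{harmW}), we get
\[
\langle V,\nabla W\rangle+\tfrac12c_1\,\E\rho_L(|\zeta|)\le2\Lambda\qquad\text{on }\overline\cO .
\]
By Lemma~\ref{degree}, some $p\in\cO$ has $|V(p)|+\E\rho_L(|\zeta|)\le C\Lambda$. Moreover
\[
|\E\zeta-V(p)|\le\E\bigl[|\zeta|;\,|\zeta|\ge\ell/16\bigr]\le C\,\E\rho_L(|\zeta|),
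\]
and $L\asymp1+\ell$. Thus $\Phi(p)\le C\Lambda$, and Theorem~\ref{main} is proved.\qed

\section{Distance and supersymmetric disorder}\label{s:example}

We prove Corollary~\ref{ex}. Constants may now depend on the law of $w$. In the upper half-plane, the matrix (\ref{model}) translates by $2w$ along the imaginary axis and then rotates by $2\alpha$ about $i$, up to orientation. Let $\Psi(\ell)$ be the bracket in (\ref{exf}), and let $m(\ell)=\E\rho_\ell(|w|)$. Note that $m(\ell)\ge c/\ell$ for $\ell\ge1$.

\paragraph{Upper bound.}
Take $p=(ie^{-\ell/2},ie^{\ell/2})$. For bounded $\ell$ we have $\Phi(p)\le C\le C'\Psi(\ell)$, so let $\ell$ be large. On the event $G=\{|\alpha|\le e^{-\ell},\,|w|\le\ell/8\}$, the displacement is the axial vector $(2w,2w)$ up to an error $O(e^{-\ell/4})$. Off $G$, we have $|\zeta|\le C(\ell+|w|)$. Since $\E w=0$,
\[
\Phi(p)\le C\bigl(m(\ell)+e^{-\ell/4}+\E[\ell+|w|;G^c]\bigr)\le C\Psi(\ell).
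\]

\paragraph{Lower bound.}
Let $p$ be any pair, and put $L=1+\ell$. Compare two matrices with the same $\alpha$ and independent $w,w'$. The distance between the two unordered images of $p$ is the distance $s$ by which $p$ is moved under the translation $T$ of size $2(w-w')$. The triangle inequality gives $\E\rho_L(s)\le C\Phi(p)$, and projection on the axis gives $s\ge|w-w'|$. By Jensen's inequality,
\[
\Phi(p)\ge c\,m(L)\ge c/L .
\]
As $\Psi(1)\le C$, we may assume that $\Phi(p)$ is small, and hence that $L$ is large.

The event $|w-w'|\ge c$ has probability at least $c$, so it contains an outcome with $s=O(\sqrt L)$. For that outcome, whichever ordering is closer, $T^2$ moves each point of $p$ by $O(\sqrt L)$. But $T^2$ moves a point at distance $h$ from the axis by at least $2h-C$. Both points are therefore within $O(\sqrt L)$ of the axis.

One of the points is at distance at least $\ell/2$ from $i$. The rotation sends a point of the axis at distance $r$ from $i$ to distance $h$ from the axis, where $\sinh h=|\sin2\alpha|\sinh r$. So if $|w|\le C$ and $|\alpha|>e^{-L/4}$, the image of our point is at distance at least $L/4-O(\sqrt L)$ from the axis, and $|\zeta|\ge L/8$. By independence, $\Phi(p)\ge cL\,\P(|\alpha|>e^{-L/4})$. Since $m(L/4)\le4m(L)$, we conclude that $\Phi(p)\ge c\Psi(L/4)$.\qed

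\section{The continuum regime}\label{s:cont}

We prove Theorem~\ref{cont}. Constants may now depend on $K$. Take a sequence of $K$-regular laws whose off-diagonal entries tend uniformly to zero. It suffices to find a subsequence along which $\gamma=(1+o(1))\gamma_c$. We omit the index of the sequence and pass to subsequences freely.

\subsection{Preliminaries}

A matrix acts on functions of $v\in\R^2\setminus\{0\}$ as a linear vector field. We treat the two models together, by letting $\sG$ denote either of the operators
\[
f\mapsto\E f(e^Xv)-f(v),\qquad\sL=Y+\tfrac12\sum_aX_a^2 .
\]
We use the following known results for laws with a logarithmic moment. They carry over to (\ref{sde}) by sampling it at the jump times of an independent Poisson process.
\begin{itemize}
\item[(F1)] There is a stationary probability measure $\nu$ on the projective line such that the exponent equals $\int\sG F\,\dd\nu$ for $F=\ln|v|$ \cite{FK}. The same then holds whenever $F-\ln|v|$ is a smooth function on the projective line.
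\item[(F2)] If the support of the law generates a dense subgroup of $\SL(2,\R)$, then $\nu$ is unique and the exponent is positive \cite{Fu,BL}.
\item[(F3)] A random affine map $z\mapsto Az+B$ of $\R$ with no almost surely fixed point has a stationary probability measure on $\R$ only if $\E\ln|A|<0$ \cite{BP}.
\end{itemize}

Let $h=|Y|+\sum_a|X_a|^2$. By regularity, $|X|\le C\sqrt h$. By (F1), both exponents are $O(h)$. If $h$ stays away from zero, we are in the diagonal case of Sec.~\ref{s:diag}.

Suppose $h\to0$. The exponents and condition (\ref{reg}) are invariant under conjugation. If conjugation can make $h$ arbitrarily small, both exponents vanish. Otherwise we conjugate so that $h$ is within a factor $1+o(1)$ of its infimum. We may assume that $(Y/h,X_a/\sqrt h)$ converges. The limit is non-zero and minimises $h$ in its conjugacy class. By Taylor's formula, $\sG/h$ converges on smooth functions to the generator of the limiting diffusion. Weak limits of $\nu$ are therefore stationary for that diffusion.

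If the limiting matrices generate $\mathfrak{sl}(2,\R)$, then (F1) and (F2) show that $\gamma/h$ and $\gamma_c/h$ have the same positive limit. A proper subalgebra is either conjugate to $\mathfrak{so}(2)$, or can be made upper triangular by a rotation. Minimality then forces the limiting matrices to be antisymmetric or diagonal, respectively. These two cases remain.

\subsection{The compact case}

Here $\nu$ tends to the uniform measure. The operator $\sG$ preserves the three-dimensional space of quadratic forms, on which the limit of $\sG/h$ has the simple eigenvalue $0$. So $\sG$ has a real eigenvalue $\mu=o(h)$ with an eigenvector $q\to|v|^2$. Let $\phi$ be the polar angle of $v$ in a $q$-orthonormal basis.

In the discrete model,
\[
\frac{q(Mv)}{q(v)}=\cosh r+\sinh r\,\cos2(\phi-\phi_M),
\]
with a random $r=O(\sqrt h)$. The expectation of this ratio is $1+\mu$ for every $v$, so $\mu=\E(\cosh r-1)$. Apply (F1) with $F=\frac12\ln q$ and expand the logarithm:
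\[
2\gamma=\mu-\bigl(\tfrac14+o(1)\bigr)\E r^2=\bigl(\tfrac12+o(1)\bigr)\mu .
\]
For the diffusion, write $\mu_c$ and $q_c$. Then $X_aq_c/q_c=r_a\cos2(\phi-\phi_a)$, and averaging $\sL q_c/q_c$ over $\phi$ gives $\mu_c=\frac12\sum r_a^2$. Also $\sL\ln q_c=\mu_c-\frac12\sum(X_aq_c/q_c)^2$. Hence $2\gamma_c=(\frac12+o(1))\mu_c$.

It remains to compare $\mu$ with $\mu_c=:\omega^2h$. Split the space of forms into $\R q_c$ and the $q_c$-traceless forms. A traceless matrix $Z$ acts with zero $(1,1)$ entry and with off-diagonal blocks $O(|Zq_c|)$. We have $X_aq_c=O(\omega\sqrt h)$, and $\sL q_c=\mu_cq_c$ gives $Yq_c=O(\omega h)$. By (\ref{reg}), $Xq_c=O(\omega\sqrt h)$. The discrete operator is $\sL+\frac12Y^2+\sum_{k\ge3}\E X^k/k!$, so it has the block form
\[
\begin{pmatrix}\omega^2h+O(\omega^2h^{3/2})&O(\omega h)\\ O(\omega h^{3/2})&h\,(N_0+o(1))\end{pmatrix},
\]
where $N_0$ is invertible. The Schur complement formula gives $\mu=\mu_c(1+O(\sqrt h))$, as required.

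\subsection{The diagonal case}\label{s:diag}

For a real random variable $Z$, put $[Z]=|\E Z|/h+(\operatorname{Var}Z/h)^{1/2}$. In the present case $[b]$ and $[\tilde b]$ tend to zero, and $[w]\asymp1$. In the coordinate $z=v_1/v_2$, the matrix $X$ is the vector field $b+2wz-\tilde bz^2$. Set $N(z)=[b+2wz-\tilde bz^2]$.

The minimum of $N$ on $[-1,1]$ is attained at a point that tends to $0$. The same is true in the coordinate $1/z$. Move these two points to $0$ and $\infty$ by a conjugation that tends to the identity. We then have
\begin{equation}\label{irr}
N(z)\ge\tfrac12N(0)\qquad\text{for }|z|\le\tfrac12,
\end{equation}
and likewise near $\infty$. Let
\[
\wbar=\E w,\qquad D=\operatorname{Var}w,\qquad\beta=[b],\qquad\tilde\beta=[\tilde b].
\]
By symmetry we may assume $\wbar\ge0$. If $\beta\tilde\beta=0$, the matrices are triangular and both exponents equal $\wbar$. Otherwise, put
\[
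t=\ln|z|,\qquad t_-=\ln\beta,\qquad t_+=-\ln\tilde\beta,\qquad\ell=t_+-t_-\to\infty .
\]
Regularity gives $|b|\le C\beta\sqrt h$ and $|\tilde b|\le C\tilde\beta\sqrt h$.

\paragraph{The walls.}
We claim that, for every fixed $T$,
\begin{equation}\label{wall}
\nu(t\le t_-+T)\to0,\qquad\text{and, if }\wbar/h\to0,\text{ also}\quad\nu(t\ge t_+-T)\to0 .
\end{equation}
In the coordinate $z/\beta$, the off-diagonal entries become $b/\beta$ and $\tilde b\beta$. Along a subsequence, the process converges to an affine random walk, or to an affine diffusion after rescaling time by $h$. By (\ref{irr}), the limit has no fixed point in $\R$. The logarithm of its dilation factor has non-negative mean. The restriction to $\R$ of a weak limit of $\nu$ is stationary, so it vanishes by (F3). This proves the first statement. The second follows in the same way at the other wall, where the limiting mean is then zero.

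\paragraph{A test function.}
Fix a large $T$. Let $\psi(t)$ be smooth, equal to $-1$ for $t\le t_-+T$ and to $1$ for $t\ge t_+-T$, with $0\le\psi'\le m$. Necessarily $m\ge2/\ell$. The function
\[
F(v)=\tfrac12\ln|v_1v_2|+\tfrac12\int_0^t\psi
\]
is allowed in (F1), and
\[
XF=w\psi+bA+\tilde b\tilde A,\qquad A=\frac{1+\psi}{2z},\qquad\tilde A=\frac{(1-\psi)z}2,\qquad Xt=2w+\frac bz-\tilde bz .
\]
The function $1+\psi$ vanishes for $t\le t_-+T$, and elsewhere it is at most $\min(2,m(t-t_-))$. Also $\beta/|z|=e^{t_--t}$ and $\tilde\beta|z|=e^{t-t_+}$. Hence, uniformly in $z$,
\[
|A\,\E b|+|b\,XA|\le Chm\,(Te^{-T}+\ell e^{-\ell}).
\]
The same holds for $\tilde b$ and $\tilde A$, and with $X_a$ in place of $X$. Within a bounded distance of the support of $\psi'$, we have $Xt=2w+O(e^{-T}\sqrt h)$. In the discrete model we integrate $XF$ along the flow $e^{sX}v$, $0\le s\le1$. For the diffusion we apply $\sL$ directly. In both cases we get
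\begin{equation}\label{GF}
\sG F=\sG_0F+hm\,\bigl(O(Te^{-T})+o(1)\bigr),
\end{equation}
where $\sG_0$ is obtained by setting $b=\tilde b=0$. Thus
\[
\sG_0F=\E\int_0^1w\,\psi(t+2sw)\,\dd s\qquad\text{or}\qquad\sG_0F=\wbar\psi+D\psi' .
\]
There are two regimes.

\paragraph{Regime I ($\wbar\asymp h$).}
Let $\psi$ rise from $-1$ to $1$ on $[t_-+T,t_-+T+1]$, so that $m=O(1)$. Then $\sG_0F=\wbar$ for $t\ge t_-+T+C$, and $\sG_0F=O(h)$ everywhere. We use (\ref{wall}) and (\ref{GF}), and then let $T\to\infty$. Both exponents equal $(1+o(1))\wbar$.

\paragraph{Regime II ($\wbar/h\to0$, so that $D\asymp h$).}
Set
\begin{equation}\label{Gam}
\Gamma(\ell):=\wbar\coth\frac{\wbar\ell}{2D},
\end{equation}
read as $2D/\ell$ if $\wbar=0$. Let $\Gamma_T=\Gamma(\ell-2T-2)$. Since $\coth x$ decreases and $x\coth x$ increases, $\Gamma_T/\Gamma(\ell)\to1$.

On $[t_-+T+1,t_+-T-1]$, the equation $\wbar\psi+D\psi'=\Gamma_T$ has a solution that rises from $-1$ to $1$. Extend it by constants, and convolve it with a smooth probability density supported in $[-1,1]$. Since $\wbar\le\Gamma_T$, we can take $m=2\Gamma_T/D$, and $\sG_0F=O(\Gamma_T)$ everywhere. At distance more than $T+C$ inside the walls, the differential equation still holds, and $\psi''=-(\wbar/D)\psi'=o(m)$. There, Taylor's formula gives $\sG_0F=(1+o(1))\Gamma_T$ in both models.

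We use (\ref{wall}) and (\ref{GF}), and then let $T\to\infty$. Both exponents equal $(1+o(1))\Gamma(\ell)$. This completes the proof of Theorem~\ref{cont}.\qed

\medskip
To see that (\ref{reg}) cannot be dropped, take $w=\pm1$ with equal probabilities in (\ref{model}). Let $\alpha$ equal a fixed small angle with probability $\varepsilon$, and $0$ otherwise. As $\varepsilon\to0$, Corollary~\ref{ex} gives $\gamma\asymp\sqrt\varepsilon$. The argument above for the diffusion does not use (\ref{reg}), and here $\beta\asymp\tilde\beta\asymp\sqrt\varepsilon$. So (\ref{Gam}) gives $\gamma_c\asymp1/\ln(1/\varepsilon)$.

\section{Summary}\label{s:sum}

For independent, identically distributed unimodular $2\times2$ matrices with a logarithmic moment, the order of magnitude of the Lyapunov exponent is decided in a single step. It is the least cost, measured by (\ref{Phi}), at which the random matrix moves an unordered pair of points. The denominator in the exact result (\ref{clue}) is thus an instance of a general rule. For $K$-regular real laws close to the identity or to the diagonal subgroup, the continuum model of \cite{CLTT} also gives the correct prefactor.

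We have made no attempt to optimise the constant in Theorem~\ref{main}, and the proof of Theorem~\ref{cont} gives no rate of convergence. Theorem~\ref{main} applies to larger matrices in the Lorentz groups $\mathrm{SO}(n,1)$, but we have no analogue for $\SL(n,\R)$ with $n\ge3$. There we expect the segment to be replaced by a polytope in a flat, with several independent length scales.

\end{document}
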